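# Adversarially Robust Learning with an Unknown Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial perturbations are usually modeled by a norm ball, although the right norm is rarely known. Existing guarantees for arbitrary VC classes allow an unknown radius, but only finitely many candidate norms. We ask how many examples it costs not to know the norm, in the realizable case and for predictors that may abstain on perturbed inputs. We show that every class of VC-dimension $d$ over $\mathbb R^n$ can be learned for all $\ell_p$ norms and all radii at once, with optimal worst-case sample complexity $\Theta((d\log n+\log(1/\delta))/\epsilon)$. Without abstention this is impossible, even for halfplanes and with a perfect attack oracle. More generally, a family of norms permits learning of all VC classes exactly when its distortion is bounded, and a geometric star number governs the cost. The cost is polynomial in $n$ for an unknown symmetric norm. For unknown feature weights it jumps from constant to exponential when the uncertainty exceeds a factor of two.

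## 1 Introduction

A guarantee against adversarial perturbations has to specify which perturbations are admissible. The usual choice is a ball in some $\ell_p$ norm. Neither the norm nor the radius is dictated by the application, and robustness for one choice need not carry over to another [Tramèr and Boneh, 2019].

Lechner, Pathak and Urner [2023] model this situation by giving the learner a class of perturbation types that contains the true one. They show that every VC class is learnable in the realizable case if the types form a finite union of totally ordered classes, provided that the learner may abstain or query an attack oracle. The balls of one norm are totally ordered, so this covers any finite list of norms. It does not cover an adversary who uses an $\ell_p$ ball for an arbitrary $p\in[1,\infty]$, since infinitely many of these balls are pairwise incomparable. It also leaves open whether additional candidate norms require additional data.

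In this work we ask: *what is the statistical price of not knowing the norm?* We take the price of a family of norms to be the factor by which its worst-case sample complexity exceeds the ordinary rate $d/\epsilon$.

The answer depends on a factor of two that enters from both sides. If the data are robustly realizable for a ball $B$, then no two oppositely labeled examples differ by a vector in $2B$. An abstaining predictor only has to avoid opposite predictions at points that differ by a vector in $B$. This slack lets one norm stand in for all nearby norms. Norms that are not close in this sense can each force the learner to abstain on a different part of the data, and these costs add up.

### 1.1 Related work

For a known perturbation type, VC classes are robustly learnable [Montasser et al., 2019]. The optimal rate $O((d+\log(1/\delta))/\epsilon)$ was recently obtained by Montasser [2026] and by Hanneke and Shaeiri [2026]. Thus robustness to a known norm has no worst-case statistical cost. We show that robustness to an unknown $\ell_p$ norm does. Our learner for a single norm adapts the binomial bagging of Hanneke and Shaeiri to an unknown radius. Like both papers, we use the high-probability conversion of Aden-Ali et al. [2023].

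Closest to our work is Lechner et al. [2023], from which we take the model, the abstention loss and the idea of predicting only where several learners agree. For $k$ norms their bound is $O(d\,2^dk^2\log(k/\delta)/\epsilon)$. Their guarantee for arbitrary perturbation types requires a finite disagreement coefficient. That of Montasser et al. [2021] requires finite Littlestone dimension and an attack oracle. Halfplanes satisfy neither finiteness condition.

The factor of two between robust classification and robust detection in a fixed metric is due to Tramèr [2022]. We use it to pass between different norms. Defenses against several $\ell_p$ balls with prescribed radii were studied by Tramèr and Boneh [2019] and Maini et al. [2020]. Croce and Hein [2020] derive certificates for all $p$ for ReLU networks. These works do not address the distribution-free sample complexity of general VC classes.

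### 1.2 Overview of results

Section 2 defines the setting. In Section 3 we show that abstention is necessary for an unknown $\ell_p$ norm (Observation 1). We then give a general upper bound (Theorem 1) and determine the sample complexity for $\ell_p$ norms (Theorem 2). Halfspaces already incur almost the full price (Theorem 3).

In Section 4 we bound the price of a general family in terms of a star number (Theorem 4) and characterize the families with finite price (Theorem 5). We then treat symmetric and weighted norms (Theorems 6 and 7). For constant $\delta$ and sufficiently large $d$, the prices are as follows.

| Candidate norms on $\mathbb R^n$ | Price |
|---|---|
| All $\ell_p$ norms | $\Theta(\log n)$ |
| All symmetric norms | $\Omega(\sqrt n/\log^2 n)$ and $O(n)$ |
| Euclidean with feature weights in $[1,\kappa]$, $\kappa\le2$ | $\Theta(1)$ |
| The same, for fixed $\kappa>2$ | $2^{\Theta(n)}$ |
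| Any family of unbounded distortion | $\infty$ |

Proofs that are omitted or sketched in the main text are given in full in the appendix.

## 2 Setup

The domain is $\mathcal X=\mathbb R^n$ with $n\ge2$. A *predictor* is a function $f:\mathcal X\to\{0,1,\star\}$, where $\star$ denotes abstention. A *hypothesis class* $\mathcal H$ is a nonempty set of predictors that never abstain. For a distribution $P$ over $\mathcal X\times\{0,1\}$, we write $\mathcal L_P^{0/1}(f)=P[f(x)\ne y]$, so abstentions count as errors. Throughout, $d\ge1$ and $\epsilon,\delta\in(0,1/8]$. We make the customary assumption that the events we consider are measurable.

**Unknown norms** Let $\mathcal N$ be a nonempty family of norms on $\mathbb R^n$. An *$\mathcal N$-ball* is a set $B=\{v:\|v\|\le r\}$ with $\|\cdot\|\in\mathcal N$ and $r\ge0$. It defines the perturbation type $x\mapsto x+B$. The *adversarial loss* and the *adversarial abstention loss* are

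$$\mathcal L_P^{B}(f)=P[\exists v\in B: f(x+v)\ne y],$$

$$\mathcal L_P^{B,\mathrm{abst}}(f)=P[f(x)\ne y\ \text{ or }\ \exists v\in B: f(x+v)=1-y].$$

We call $P$ *$B$-realizable* if $\inf_{h\in\mathcal H}\mathcal L_P^B(h)=0$. A sample is $B$-realizable if some $h\in\mathcal H$ equals $y$ on $x+B$ for each of its examples $(x,y)$. Samples from a $B$-realizable distribution are almost surely $B$-realizable. For $B=\{0\}$ we simply say *realizable*.

**Definition 1** (Sample complexity). *Let $m_{\mathcal H,\mathcal N}(\epsilon,\delta)$ be the least $m$ for which some learner $A$ satisfies*

$$\mathbb P_{S\sim P^m}\big[\mathcal L_P^{B,\mathrm{abst}}(A(S))\le\epsilon\big]\ge1-\delta$$

*for every $\mathcal N$-ball $B$ and every $B$-realizable $P$. We say that $\mathcal H$ is* learnable with abstentions *for $\mathcal N$ if this number is always finite. We write $M_{\mathcal N}(d,\epsilon,\delta)$ for its supremum over all classes with $\mathrm{VC}(\mathcal H)\le d$.*

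The learner knows $\mathcal H$ and $\mathcal N$, but neither the norm nor the radius. The case $B=\{0\}$ is ordinary PAC learning, so $M_{\mathcal N}=\Omega((d+\log(1/\delta))/\epsilon)$ for every $\mathcal N$ [Ehrenfeucht et al., 1989].

**Separated predictors** Our learners will output predictors of the following kind.

**Definition 2.** *For $V\subseteq\mathbb R^n$, a predictor $f$ is* $V$-separated *if there are no $x\in\mathcal X$ and $v\in V$ with $\{f(x),f(x+v)\}=\{0,1\}$.*

If $f$ is $B$-separated, then $\mathcal L_P^{B,\mathrm{abst}}(f)=\mathcal L_P^{0/1}(f)$.

## 3 Learning with an unknown $\ell_p$ norm

Let $\mathcal N_\ell=\{\|\cdot\|_p:1\le p\le\infty\}$. We first show that an attack oracle, which suffices for finitely many norms, does not suffice for $\mathcal N_\ell$. Given a non-abstaining $g$ and a point $x$, a *perfect attack oracle* returns some $z\in x+B$ with $g(z)\neq g(x)$, or reports that none exists. As in Lechner et al. [2023], learners are deterministic.

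**Observation 1.** *Halfplanes in $\mathbb R^2$ are not learnable for $\mathcal N_\ell$ under the loss $\mathcal L_P^B$, even in the realizable case and with any finite number of queries to a perfect attack oracle.*

With abstention, it is enough to approximate the true ball from inside, within a factor of two. Different directions may use different approximations.

**Definition 3** (Inner cover). *A finite set $\mathcal C$ of norms, not necessarily from $\mathcal N$, is an* inner cover *of $\mathcal N$ if for every $\mathcal N$-ball $B$ and every $v\in B$ there is a $\mathcal C$-ball $C$ with $C\subseteq B$ and $v\in2C$.*

**Theorem 1.** *If $\mathcal N$ has an inner cover of size $k$, then*

$$M_{\mathcal N}(d,\epsilon,\delta)=O\Big(\frac{kd+\log(1/\delta)}{\epsilon}\Big).$$

*Moreover, the learner's output is $B$-separated for every $\mathcal N$-ball $B$ for which its sample is $B$-realizable.*

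*Proof.* Lemma 1 in Appendix A gives a permutation-invariant learner $A_j$ for the $j$-th norm of the cover. It makes at most $60d$ leave-one-out errors on any realizable sample. Its output $A_j(S)$ is $2C$-separated for every ball $C$ of that norm for which $S$ is $C$-realizable.

Let $A(S)$ predict $y$ where all $A_j(S)$ predict $y$, and abstain elsewhere. Then $A$ makes at most $60kd$ leave-one-out errors.

Suppose that $S$ is $B$-realizable and $v\in B$. Choose $C$ as in Definition 3, say a ball of the $j$-th norm. Since $C\subseteq B$, the sample is $C$-realizable. Hence $A_j(S)$ never gives opposite labels to $x$ and $x+v$, and neither does $A(S)$. So $A(S)$ is $B$-separated.

Lemma 2 converts $A$ into a learner with $\mathcal L_P^{0/1}=O((kd+\log(1/\delta))/m)$ with probability $1-\delta$. The conversion preserves separation, because prefixes of a $B$-realizable sample are $B$-realizable. $\square$

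In particular, one predictor defends against the union of all balls that are consistent with the sample. For $\ell_p$ norms the resulting bound is optimal in all four parameters.

**Theorem 2.** *For all $n\ge2$ and $d\ge30$,*

$$M_{\mathcal N_\ell}(d,\epsilon,\delta)=\Theta\Big(\frac{d\log n+\log(1/\delta)}{\epsilon}\Big).$$

*The upper bound holds for all $d\ge1$.*

*Proof sketch.* Changing $1/p$ by $1/\log_2n$ changes the norm by at most a factor of two. This gives an inner cover of size $\lceil\log_2n\rceil$.

For the lower bound we find $s=\Omega(\log n)$ balls $B_i$ and vectors $v_i\in B_i$ with $v_j\notin2B_i$ for $j\ne i$. We put positive examples at many distant sites. For each $i$, we replace $\Omega(d)$ randomly chosen ones by negative examples displaced by $v_i$. At an unseen site $x$, the point $x+v_i$ may be either an attack or a genuine negative example. The learner must therefore see a constant fraction of the $\Omega(sd)$ sites. $\square$

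The price is not confined to specially constructed classes. For a known norm, halfspaces are learnable from $O((n+\log(1/\delta))/\epsilon)$ examples.

**Theorem 3.** *For the class $\mathcal H$ of halfspaces in $\mathbb R^n$ and all sufficiently large $n$,*

$$m_{\mathcal H,\mathcal N_\ell}(\epsilon,\delta)=\Omega\Big(\frac{n\log n}{\epsilon\log\log n}\Big).$$

## 4 Beyond $\ell_p$ norms

### 4.1 Sample complexity via the star number

The configuration behind Theorem 2 makes sense for every family of norms. We name it by analogy with the star number of a hypothesis class [Hanneke and Yang, 2015], although it involves no hypotheses.

**Definition 4** (Star number of a family of norms). *For $\lambda\ge1$, a* $\lambda$-star *of size $s$ consists of $\mathcal N$-balls $B_1,\dots,B_s$ and vectors $v_i\in B_i$ such that $v_j\notin\lambda B_i$ whenever $j\ne i$. Let $s_\lambda(\mathcal N)$ be the supremum of the sizes of $\lambda$-stars.*

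The *distortion* of a norm is the ratio of its maximum to its minimum on the Euclidean unit sphere. A family has *bounded distortion* if the supremum of these ratios is finite.

**Theorem 4.** *Let $\mathcal N$ be a family of norms.*

1. *If $\mathcal N$ has a $2$-star of size $s$ and $d\ge10\log_2(2s)$, then $M_{\mathcal N}(d,\epsilon,\delta)\ge sd/(320\epsilon)$.*
2. *If $|\mathcal N|=k$, then $M_{\mathcal N}(d,\epsilon,\delta)=O\big(s_2(\mathcal N)(d+\log(k/\delta))/\epsilon\big)$.*
3. *If $\mathcal N$ has bounded distortion and $1<\lambda<2$, then $s_\lambda(\mathcal N)$ is finite and $M_{\mathcal N}(d,\epsilon,\delta)=O\big(s_\lambda(\mathcal N)(d+\log(k/\delta))/\epsilon\big)$ for some $k$ depending only on $\mathcal N$ and $\lambda$.*

*The implied constants are absolute.*

For large $d$, the price of a finite family is therefore $\Theta(s_2)$, however many norms it contains. For an infinite family of bounded distortion, the price lies between $s_2$ and $s_\lambda$ up to absolute constants, for every $\lambda\in(1,2)$.

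*Proof sketch.* For the upper bounds we train one predictor per norm in a finite net. Requiring unanimity would cost a factor $k$. Instead, a minimax argument gives sample-dependent weights such that every possible attack direction is blocked by predictors of total weight at least $1/(2s_\lambda)$. We predict a label when the dissenting weight is below $1/(4s_\lambda)$. $\square$

### 4.2 Families that permit learning of all VC classes

**Theorem 5.** *For a family $\mathcal N$ of norms on $\mathbb R^n$, the following are equivalent.*

1. *Every class of finite VC-dimension is learnable with abstentions for $\mathcal N$.*
2. *The class of origin-centered ellipsoids is learnable with abstentions for $\mathcal N$.*
3. *$s_2(\mathcal N)$ is finite.*
4. *$\mathcal N$ has bounded distortion.*

For example, suppose that each of two features has its own unknown perturbation budget. The perturbation sets are then axis-parallel rectangles of arbitrary aspect ratio, and even ellipses cannot be learned.

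### 4.3 Symmetric norms and unknown feature weights

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\mathcal N_{\mathrm{sym}}$ be the family of all symmetric norms. This family is nonparametric, but its price is only polynomial.

**Theorem 6.** *We have $M_{\mathcal N_{\mathrm{sym}}}(d,\epsilon,\delta)=O((nd+\log(1/\delta))/\epsilon)$. For $d\ge10\log_2(2n)$, we also have $M_{\mathcal N_{\mathrm{sym}}}(d,\epsilon,\delta)=\Omega(\sqrt n\,d/(\epsilon\log^2n))$.*

Uncertainty about the scales of individual features is much more expensive. Let $\mathcal N_\kappa$ consist of the norms $v\mapsto\|Dv\|_2$, where $D$ is diagonal with diagonal entries in $[1,\kappa]$.

**Theorem 7.** *If $1<\kappa\le2$, then $M_{\mathcal N_\kappa}(d,\epsilon,\delta)=\Theta((d+\log(1/\delta))/\epsilon)$. If $\kappa>2$ and $\delta$ are fixed and $d\ge10(n+1)$, then $M_{\mathcal N_\kappa}(d,\epsilon,\delta)=2^{\Theta(n)}d/\epsilon$ as $n\to\infty$.*

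*Proof.* Round each weight up to an element of $\{2,4,\dots,2^{\lceil\log_2\kappa\rceil}\}$. This increases it by at most a factor of two, so we obtain an inner cover of size $\lceil\log_2\kappa\rceil^n$. Theorem 1 gives both upper bounds. The first lower bound is the ordinary PAC bound.

For $\kappa>2$, fix an integer $Q\ge2$ with $1-1/Q>4/\kappa^2$ and let $L=\lfloor n/Q\rfloor$. By the Gilbert–Varshamov bound, there are $2^{\Omega(n)}$ words in $[Q]^L$ with pairwise Hamming distance greater than $4L/\kappa^2$. Encode the $i$-th word as $v_i\in\{0,1\}^n$, with a single one in each of $L$ blocks of $Q$ coordinates. Let $D_i$ have weight $1$ on the support of $v_i$ and weight $\kappa$ elsewhere. Then $\|D_iv_i\|_2^2=L$, while $\|D_iv_j\|_2^2>4L$ for $j\ne i$. This is a $2$-star of size between $2^{\Omega(n)}$ and $2^n$, and Theorem 4 applies. $\square$

## 5 Conclusion

A learner that may abstain can handle a continuum of candidate norms without querying the adversary. Unlike robustness to a known norm, this requires more data than ordinary learning, by a factor that depends on the geometry of the family.

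Some quantitative gaps remain. We do not know the exponent of $n$ for symmetric norms, or whether the factor $\log\log n$ in Theorem 3 can be removed. We also do not know whether the last part of Theorem 4 holds with $\lambda=2$. Finally, our results concern the realizable case, and our learners are not computationally efficient.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- A. Andoni, H. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten. Approximate near neighbors for general symmetric norms. STOC, 2017.
- F. Croce, M. Hein. Provable robustness against all adversarial $l_p$-perturbations for $p\ge1$. ICLR, 2020.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
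- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.
- T. Lechner, V. Pathak, R. Urner. Adversarially robust learning with uncertain perturbation sets. NeurIPS, 2023.
- P. Maini, E. Wong, J. Z. Kolter. Adversarial robustness against the union of multiple perturbation models. ICML, 2020.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics, 1965.
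- F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. ICML, 2022.
- F. Tramèr, D. Boneh. Adversarial training and robustness for multiple perturbations. NeurIPS, 2019.

## A Tools for the upper and lower bounds

We write $\Phi_d(t)=\sum_{j\le d}\binom tj$. By Sauer's lemma, a class of VC-dimension at most $d$ has at most $\Phi_d(t)$ patterns on $t$ points, and $\Phi_d(t)\le(et/d)^d$ for $t\ge d$. A *leave-one-out error* of $A$ on $S$ is an index $i$ with $A(S^{-i})(x_i)\ne y_i$, where $S^{-i}$ omits the $i$-th example.

### A.1 One norm with an unknown radius

The counting argument below follows Hanneke and Shaeiri [2026], with a radius that now varies with the subsample. The abstention rule follows Tramèr [2022].

**Lemma 1.** *Fix a norm and a class with $\mathrm{VC}(\mathcal H)\le d$. For a realizable sample $S$, let $C(S)$ be the union of the balls $C$ of this norm for which $S$ is $C$-realizable. There is a permutation-invariant learner $A$ such that, for every realizable $S$, the predictor $A(S)$ is $2C(S)$-separated and $A$ makes at most $60d$ leave-one-out errors on $S$.*

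*Proof.* Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in the compact space $\{0,1\}^{\mathcal X}$. It has the same patterns as $\mathcal H$ on finite sets. Let $R$ be a realizable multiset. For each ball $C$ for which $R$ is $C$-realizable, consider the functions in $\bar{\mathcal H}$ that equal $y$ on $x+C$ for all $(x,y)\in R$. These sets of functions are nonempty, closed and nested. We can therefore fix $h_R\in\bar{\mathcal H}$ that equals $y$ on $x+C(R)$ for all $(x,y)\in R$.

Set $A(S)(x)=y$ if, for every $v\in C(S)$, more than half of the $2^{|S|}$ subsamples $R$ satisfy $h_R(x+v)=y$. Taking $v=0$ shows that at most one label qualifies. If none does, abstain. Opposite predictions at $x$ and $x+2v$, with $v\in C(S)$, would require opposite strict majorities at $x+v$. Hence $A(S)$ is $2C(S)$-separated.

Let $I$ be the set of leave-one-out errors, and assume $t=|I|\ge d$. For each $i\in I$, fix $v_i\in C(S^{-i})$ such that at least half of the subsamples $R$ of $S^{-i}$ have $h_R(x_i+v_i)\ne y_i$. Identify subsamples with index sets, draw a subsample $R$ of $S$ uniformly, and put

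$$E_R=\{i\in I: v_i\in C(R)\text{ and }h_R(x_i+v_i)\ne y_i\}.$$

If $i\notin R$, then $C(R)\supseteq C(S^{-i})\ni v_i$. Thus $\mathbb P[i\in E_R]\ge1/4$ for each $i\in I$.

On the other hand, $E_R\cap R=\emptyset$, so $E_R$ equals any given set $F$ with probability at most $2^{-|F|}$. Since the sets $C(R)$ are nested, $E_R$ takes at most $(t+1)\Phi_d(t)$ values. Jensen's inequality gives

$$2^{t/4}\le\mathbb E\,2^{|E_R|}\le(t+1)(et/d)^d.$$

Write $t=ad$. Using $t+1\le(1+a)^d$, we obtain $2^{a/4}\le ea(1+a)$, which fails for $a\ge60$. $\square$

### A.2 From leave-one-out errors to high probability

The following conversion is due to Aden-Ali et al. [2023]. We include a proof of the form we need.

**Lemma 2.** *Let $A$ be permutation-invariant and almost surely make at most $K$ leave-one-out errors on samples from $P$ of every size. For $S\sim P^m$, let $f_t$ be its output on the first $t$ examples, for $\lfloor m/2\rfloor\le t<m$. Let $f$ predict $y$ where more than half of the $f_t$ do, and abstain elsewhere. With probability at least $1-\delta$,*

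$$\mathcal L_P^{0/1}(f)\le\frac{32K+16\ln(2/\delta)}m.$$

*If all $f_t$ are $V$-separated, then so is $f$.*

*Proof.* The last claim holds because two strict majorities share a member.

Put $e_t=\mathcal L_P^{0/1}(f_t)$ and $Z_t=\mathbb 1[f_t(x_{t+1})\ne y_{t+1}]$. Given the first $t$ examples, $\exp(-Z_t)$ has mean at most $\exp(-e_t/2)$. Hence $\mathbb E\exp\sum_t(e_t/2-Z_t)\le1$.

Now condition instead on the multiset of the first $t+1$ examples and on all later examples. This determines $Z_{t'}$ for $t'>t$. By exchangeability, $Z_t=1$ has conditional probability at most $K/(t+1)\le2K/m$. Hence $\mathbb E\exp\sum_tZ_t\le\exp(4K)$.

Applying Markov's inequality to both expectations gives $\sum_te_t\le8K+4\ln(2/\delta)$ with probability at least $1-\delta$. There are at least $m/2$ terms, and the error of $f$ is at most twice their average. $\square$

### A.3 Hard distributions

Fix $\mathcal N$-balls $B_1,\dots,B_s$, vectors $v_i\in B_i$, a point $x_0$, and *sites* $x_{b,a}$ for $b\in[q]$ and $a\in[2s]$. Given permutations $\pi=(\pi_1,\dots,\pi_q)$ of $[2s]$, assign to each *tag* $(b,j)\in[q]\times[2s]$ the example

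$$\big(x_{b,\pi_b(j)}+v_j,\ 0\big)\ \text{ if }j\le s,\qquad\big(x_{b,\pi_b(j)},\ 1\big)\ \text{ if }j>s.$$

Let $T_\pi$ consist of these $2qs$ examples and $(x_0,1)$.

**Lemma 3.** *If $T_\pi$ is $B_i$-realizable by $\mathcal H$ for all $\pi$ and $i$, then $m_{\mathcal H,\mathcal N}(\epsilon,\delta)>qs/(16\epsilon)$.*

*Proof.* Let $P_\pi$ give mass $w=4\epsilon/(qs)$ to each tagged example and the remaining mass $1-8\epsilon$ to $(x_0,1)$. Choose $\pi$ uniformly. Generate a sample of size $m\le qs/(16\epsilon)$ by first drawing its tags, independently of $\pi$. Let $f$ be the learner's output.

Let $\Lambda_i\le8\epsilon$ be the contribution of the tagged examples to $\mathcal L_{P_\pi}^{B_i,\mathrm{abst}}(f)$. A negative example contributes if $f$ does not label it $0$. A positive example at $x$ contributes if $f(x+v_i)=0$. Therefore

$$\frac1s\sum_{i=1}^s\Lambda_i\ge\frac ws\sum_{b=1}^q\sum_{i\le s<j}\Big(\mathbb 1[f(x_{b,\pi_b(i)}+v_i)\ne0]+\mathbb 1[f(x_{b,\pi_b(j)}+v_i)=0]\Big).$$

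With probability at least $1-2wm\ge1/2$, neither $(b,i)$ nor $(b,j)$ is drawn. On that event, exchanging $\pi_b(i)$ and $\pi_b(j)$ preserves both the sample and the law of $\pi$. The two indicators then have conditional expectations that sum to one.

The right side thus has expectation at least $(w/s)\,qs^2/2=2\epsilon$. So $\mathbb E_S\Lambda_i\ge2\epsilon$ for some fixed $\pi$ and $i$. Since $\Lambda_i\le8\epsilon$, we get $\mathbb P_S[\Lambda_i>\epsilon]\ge1/7>\delta$. $\square$

**Lemma 4.** *Let $B_1,\dots,B_s$ be $\mathcal N$-balls with $v_i\in B_i$. Suppose that there are sets $D_i\supseteq B_i$ with $D_i\cap(v_j+B_i)=\emptyset$ for $j\ne i$, and that $\{D_1,\dots,D_s\}$ has VC-dimension at most $d_0$, for an integer $d_0\ge1$. Then $M_{\mathcal N}(d,\epsilon,\delta)\ge sd/(320\epsilon)$ for all $d\ge10d_0$.*

*Proof.* Let $q=\lfloor d/10\rfloor\ge d/20$. Take a bounded set $W$ containing all $B_i$ and all $v_j+B_i$. Place $x_0$ and the sites so far apart that the corresponding translates of $W$ are disjoint.

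Let $g_i$ be the indicator of the union of the sets $x+(D_i\cap W)$, where $x$ ranges over $x_0$ and the sites. For $c\in[2s]^q$, let $g'_c$ be zero on $\bigcup_b(x_{b,c_b}+W)$ and one elsewhere. Let $\mathcal H$ consist of all products $g_ig'_c$.

Given $\pi$ and $i$, put $c_b=\pi_b(i)$. Both factors equal one on the $B_i$-balls around the positive examples of $T_\pi$. The factor $g'_c$ vanishes on the balls around the examples tagged $(b,i)$. The factor $g_i$ vanishes on the balls around all other negative examples. So $T_\pi$ is $B_i$-realizable, and Lemma 3 gives the stated bound for $\mathcal H$.

It remains to bound $\mathrm{VC}(\mathcal H)$. The class $\{g_i\}$ has VC-dimension at most $d_0$, since each point either behaves like a point of $W$ or always has label zero. A set shattered by $\{g'_c\}$ lies in $\bigcup_{b,a}(x_{b,a}+W)$ and has at most one point for each $b$, so it has size at most $q$. With $D=q+d_0$, the number of patterns of $\mathcal H$ on $5D$ points is at most

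$$\Phi_{d_0}(5D)\,\Phi_q(5D)\le\Phi_D(10D)\le(10e)^D<2^{5D}.$$

Hence $\mathrm{VC}(\mathcal H)<5D\le d$. $\square$

## B Proofs

### B.1 Proof of Observation 1

*Proof.* Let $c=(1,2)\in\mathbb R^2$ and $\rho(p)=\|c\|_p$. Let $P$ be uniform on a positive example at the origin and a negative example at $2c$. It is realizable by a halfplane for the $\ell_p$ ball of any radius $r<\rho(p)$. Call a set

$$\{(p,r):p\in J,\ \rho(p)-\eta<r<\rho(p)\}$$

a *window* if $J\subseteq(1,\infty)$ is a nonempty open interval and $0<\eta<1$.

Consider a window and a query $(g,x)$. Suppose that some $z$ with $g(z)\ne g(x)$ has $\|z-x\|_p<\rho(p)$ for some $p\in J$. By continuity, $z$ is then a valid answer throughout a smaller window. If there is no such $z$, reporting that no attack exists is valid throughout the current window.

Run the learner on each of the $2^m$ possible samples in turn. Answer its queries in this way, reusing the earlier answer when a query is repeated. After finitely many queries we are left with a window on which all answers are valid. Every ball in this window therefore has an oracle that produces these same runs.

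Choose $p\ne p'$ in the final interval. The gradients of the two norms at $c$ have the different directions $(1,2^{p-1})$ and $(1,2^{p'-1})$. So there is a small $w$ with $\|c+w\|_p<\rho(p)$ and $\|c-w\|_{p'}<\rho(p')$. For suitable radii in the window, $c+w$ is thus an $\ell_p$ perturbation of the positive example and an $\ell_{p'}$ perturbation of the negative example.

Every output has adversarial loss at least $1/2$ for one of these two balls. For one of the balls, this happens with probability at least $1/2$ over the sample. $\square$

### B.2 Proof of Theorem 2

*Proof.* Let $k=\lceil\log_2n\rceil$. If $(j-1)/k\le1/p\le j/k$ with $j\in[k]$, then

$$\|v\|_p\le\|v\|_{k/j}\le n^{1/k}\|v\|_p\le2\|v\|_p.$$

So the norms $\ell_{k/j}$ form an inner cover, and Theorem 1 gives the upper bound.

For the lower bound, let $\theta>1$ and $s$ satisfy $\theta^{2(s-1)}\le n-1$. For $0\le i<s$, define $p_i\in[1,\infty]$ by $(n-1)^{1/p_i}=\theta^{2i}$, with $p_0=\infty$. Let $B_i$ be the $\ell_{p_i}$ ball of radius $2\theta^i$. Set

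$$v_i=(\theta^i,\theta^{-i},\dots,\theta^{-i}),\qquad\varphi_i(z)=\tfrac14\big(\theta^{-i}z_1+\theta^i\bar z\big),$$

where $\bar z$ is the mean of $z_2,\dots,z_n$.

The triangle inequality gives $v_i\in B_i$. For $z\in B_i$ we have $|z_1|\le2\theta^i$ and, by Hölder's inequality, $|\bar z|\le2\theta^{-i}$. Consequently,

$$|\varphi_i|\le1\text{ on }B_i,\qquad\varphi_i(v_i)=\tfrac12,\qquad\varphi_i(v_j)=\frac{\theta^{j-i}+\theta^{i-j}}4>\frac\theta4\quad(j\ne i).\tag{1}$$

Take $\theta=8$ and $s=1+\lfloor\log_{64}(n-1)\rfloor$. By (1), the set $D_i=\{\varphi_i\le1\}$ contains $B_i$ and misses $v_j+B_i$ for $j\ne i$. These sets are halfplanes in the two variables $(z_1,\bar z)$, so they have VC-dimension at most $3$. Lemma 4 gives $\Omega(d\log n/\epsilon)$. The term $\Omega(\log(1/\delta)/\epsilon)$ is the ordinary PAC bound. $\square$

### B.3 Proof of Theorem 3

*Proof.* Let $n_1=\lceil n/2\rceil$ and $q=\lfloor n/6\rfloor$. Take the largest $s$ for which $\theta=100s^2$ satisfies $\theta^{2(s-1)}\le n_1-1$. Then $s=\Theta(\log n/\log\log n)$.

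Define $p_i$, $v_i$ and $\varphi_i$ as in B.2, using only the first $n_1$ coordinates. Let $B_i$ be the full $n$-dimensional $\ell_{p_i}$ ball of radius $2\theta^i$, so that (1) still holds. Renumber these objects from $1$ to $s$.

Reserve three of the remaining coordinates for each $b\in[q]$. Let $x_{b,a}$ equal $L(1,a,a^2)$ on these coordinates and zero elsewhere, and let $x_0=0$. For $c\in[2s]^q$, let $\psi_c$ be the linear functional with coefficients $(1-c_b^2,\,2c_b,\,-1)/L$ on the coordinates reserved for $b$, and zero on unreserved coordinates. Then

$$\psi_c(x_{b,a})=1-(a-c_b)^2,\qquad\psi_c(v_j)=0,\qquad\varphi_i(x_{b,a})=0.$$

Choose $L$ so large that $|\psi_c|\le1/4$ on $B_i$ for all $c$ and $i$.

Given $\pi$ and $i$, put $c_b=\pi_b(i)$ and $g=\varphi_i+4\psi_c$. Then $|g|\le2$ on $B_i$. On the examples of $T_\pi$ we have:

- $g\le0$ at the positive examples;
- $g=9/2$ at the examples tagged $(b,i)$;
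- $g>25s^2-16s^2>4$ at all other negative examples.

Thus the halfspace $\mathbb 1[g\le2]$ shows that $T_\pi$ is $B_i$-realizable. Lemma 3 completes the proof. $\square$

### B.4 Proof of Theorem 4

*Proof.* For part 1, note that $v_j\notin2B_i$ is equivalent to $B_i\cap(v_j+B_i)=\emptyset$. Apply Lemma 4 with $D_i=B_i$ and $d_0=\max\{1,\lfloor\log_2s\rfloor\}$.

**Finite nets.** Suppose that all distortions are at most $\kappa$. Rescale the norms to take values in $[1,\kappa]$ on the Euclidean unit sphere, which does not change the set of $\mathcal N$-balls. The norms are then $\kappa$-Lipschitz. By the Arzelà–Ascoli theorem, for every $\gamma>1$ there is a finite subfamily such that each norm is within a factor $\gamma$ of one of its members.

Take $\gamma=\sqrt\lambda$. Suppose that the norms of two balls $B_i,B_j$ of a $\lambda$-star are approximated by the same member $N$, with $N(v_j)\le N(v_i)$. Then $\|v_j\|_i\le\lambda\|v_i\|_i$, so $v_j\in\lambda B_i$, a contradiction. Hence $s_\lambda(\mathcal N)$ is finite.

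Taking $\gamma=\sqrt{2/\lambda}$ instead gives a subfamily $\mathcal N_0$, of some finite size $k$, such that every $\mathcal N$-ball $B$ has an $\mathcal N_0$-ball $B'$ with

$$B'\subseteq B\subseteq(2/\lambda)B'.\tag{2}$$

In part 2, (2) holds with $\mathcal N_0=\mathcal N$ and $\lambda=2$. We now prove both upper bounds together, writing $s=s_\lambda(\mathcal N)$.

**Individual predictors.** Apply Lemmas 1 and 2 to each norm of $\mathcal N_0$, using the same sample $S$. Let $f_j$ be the resulting predictors and $C_j$ the corresponding sets $C(S)$. Since $C(\cdot)$ can only grow when examples are removed, $f_j$ is $2C_j$-separated. With probability at least $1-\delta$, all $f_j$ satisfy

$$\mathcal L_P^{0/1}(f_j)\le\eta:=\frac{1920d+16\ln(2k/\delta)}m.$$

**Weights.** We claim that there is a probability vector $\mu$ on $[k]$ with

$$\mu\{j:w\in\lambda C_j\}\ge\frac1{2s}\qquad\text{for all }w\in\textstyle\bigcup_jC_j.\tag{3}$$

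Keep one vector $w$ for each of the finitely many sets $\{j:w\in\lambda C_j\}$ that occur. By the minimax theorem, it suffices to satisfy (3) on average over an arbitrary distribution $\nu$ on these vectors.

For each $w$, fix an index $j(w)$ and a ball $B_w\subseteq C_{j(w)}$ of that norm with $w\in B_w$. Join distinct $w,w'$ by an edge if $w\in\lambda B_{w'}$ or $w'\in\lambda B_w$. Independent sets of this graph are $\lambda$-stars, so they have size at most $s$.

By the theorem of Motzkin and Straus [1965], two i.i.d. vertices of a graph with independence number at most $s$ are equal or adjacent with probability at least $1/s$. By symmetry, $\mathbb P_{w,w'\sim\nu}[w\in\lambda B_{w'}]\ge1/(2s)$. Taking $\mu$ to be the law of $j(w')$ proves the claim.

**Combination.** Let $f(x)=y$ if $\mu\{j:f_j(x)\ne y\}<1/(4s)$, and abstain if neither label qualifies. By Markov's inequality, $\mathcal L_P^{0/1}(f)\le4s\eta$.

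Let $B$ be the true ball and let $v\in B$. The sample is almost surely $B$-realizable, so (2) gives $\lambda v/2\in B'\subseteq\bigcup_jC_j$. By (3), $\mu\{j:v\in2C_j\}\ge1/(2s)$.

If $f(x)=y$ and $f(x+v)=1-y$, then some $j$ in this set has $f_j(x)=y$ and $f_j(x+v)=1-y$. This contradicts the separation of $f_j$. Thus $f$ is $B$-separated and $\mathcal L_P^{B,\mathrm{abst}}(f)\le4s\eta$. $\square$

### B.5 Proof of Theorem 5

*Proof.* By Theorem 4 and $s_2\le s_{3/2}$, condition 4 implies conditions 1 and 3. Condition 1 implies condition 2, since ellipsoids have finite VC-dimension. It remains to show that unbounded distortion rules out conditions 2 and 3.

**Large stars.** Fix $s\ge2$, and let $\lambda=1+\sqrt n$ and $T=2sn\lambda$. Since the distortion is unbounded and radii are arbitrary, we can successively choose $\mathcal N$-balls $B_1,\dots,B_s$ whose Euclidean inradii $\rho_j>0$ and circumradii $R_j$ satisfy

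$$\rho_{j+1}<\rho_j/T,\qquad R_{j+1}>TR_j.$$

Then $B_j\not\subseteq TB_i$ for all $i\ne j$. By separation, there are $w\in B_j$ and a linear functional $\psi$ with $|\psi|\le1$ on $B_i$ and $\psi(w)>T$. With $t=\lambda/T$, the two sets

$$\pm\big(tw+(1-t)(B_j\cap\{\psi\ge0\})\big)$$

are disjoint subsets of $B_j\setminus\lambda B_i$. Their total volume is $(1-t)^n\operatorname{vol}(B_j)$. So $\lambda B_i$ covers at most a fraction $nt=1/(2s)$ of $B_j$.

Hence some $v_j\in B_j$ lies outside $\lambda B_i$ for all $i\ne j$. This gives a $\lambda$-star of size $s$. As $\lambda\ge2$ and $s$ is arbitrary, condition 3 fails.

**Ellipsoids.** Given a learner with sample size $m\ge1$, take such a star with $s=m+1$. By John's theorem there are origin-centered ellipsoids $E_i$ with $B_i\subseteq E_i\subseteq\sqrt nB_i$. For $j\ne i$, the ellipsoid $E_i$ misses $v_j+B_i$.

Let $P_i$ put mass $1/2$ on a positive example at the origin and mass $1/(2m)$ on each $(v_j,0)$ with $j\ne i$. It is $B_i$-realizable by the indicator of $E_i$. Write $\mathbb P_i$ for probability over $S\sim P_i^m$ and $f$ for the learner's output. Its expected abstention loss for $(P_i,B_i)$ is at least

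$$\frac1{2m}\sum_{j\ne i}\Big(\mathbb P_i[f(v_i)=0]+\mathbb P_i[f(v_j)\ne0]\Big).$$

Samples that contain neither $v_i$ nor $v_j$ have the same probability under $P_i^m$ and $P_j^m$. Their total mass is $(1-1/(2m))^m\ge1/2$. Therefore

$$\mathbb P_j[f(v_j)=0]+\mathbb P_i[f(v_j)\ne0]\ge\tfrac12.$$

Summing over ordered pairs shows that the expected loss, averaged over $i$, is at least $1/4$. For some $i$ the loss thus exceeds $1/8$ with probability at least $1/7$. Since $m$ was arbitrary, condition 2 fails. $\square$

### B.6 Proof of Theorem 6

We use the corridor construction of Kolmogorov and Tikhomirov [1959] on a logarithmic scale. Related polynomial-size nets for symmetric norms appear in Andoni et al. [2017].

*Proof.* Let $F_v(t)$ be the sum of the $t$ largest absolute coordinates of $v$, interpolated linearly and constant for $t\ge n$. It is concave with $F_v(0)=0$. It is also nondecreasing, while $F_v(t)/t$ is nonincreasing. Ky Fan's dominance theorem states that if $F_w\le F_v$ on $[n]$, then $\|w\|\le\|v\|$ for every symmetric norm.

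A *$\theta$-zigzag of length $L$* is a continuous function $G$ on $[1,\theta^L]$ with $G(1)=1$ that is either constant or proportional to $t$ on each interval $[\theta^{j-1},\theta^j]$. There are $2^L$ of them.

**Upper bound.** For each $2$-zigzag $G$ of length $\lceil\log_2n\rceil$, define $\|w\|_G=\max_{t\in[n]}F_w(t)/G(t)$. There are fewer than $2n$ such norms, and we show that they form an inner cover.

Let $B$ be a ball of a symmetric norm and let $v\in B$. For $v=0$ take $C=\{0\}$. Otherwise rescale $B$ and $v$ so that $F_v(1)=1$. We construct a zigzag with $G\le F_v\le2G$, one interval at a time. Suppose that these inequalities hold at $t=2^j$.

- If $F_v(2t)\le2G(t)$, keep $G$ constant on $[t,2t]$. The inequalities persist because $F_v$ is nondecreasing.
- Otherwise, put $G(u)=G(t)u/t$ on $[t,2t]$. They persist because $G(t)/t<F_v(2t)/(2t)\le F_v(u)/u\le F_v(t)/t\le2G(t)/t$.

The unit ball $C$ of $\|\cdot\|_G$ satisfies $v\in2C$, and $C\subseteq B$ by Ky Fan's theorem. Theorem 1 gives the upper bound.

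**Lower bound.** Let $L=\lfloor\log_4n\rfloor$ and $N=4^L$. For a $4$-zigzag $G$ of length $L$, set $G(0)=0$ and let $\hat G$ be its least concave majorant on $\{0,\dots,N\}$. For $t\in[N]$ we have $G(u)<G(t)(1+u/t)$ for all $u\in\{0,\dots,N\}$. The right side is affine in $u$, so

$$G(t)\le\hat G(t)<2G(t).$$

The increments of $\hat G$ are nonnegative and nonincreasing, and $\hat G(0)=0$. Padded with zeros, they form a vector $v_G\in\mathbb R^n$ with $F_{v_G}=\hat G$ on $[N]$. This vector lies in $B_G=\{w:F_w\le\hat G\text{ on }[N]\}$, which is a ball of a symmetric norm.

The sum $\sum_{j=1}^L\log_4G(4^j)$ is an integer in $[0,L^2]$. So at least $2^L/(L^2+1)$ zigzags share the same sum. For any two distinct such zigzags $G,G'$, there is a $j$ with

$$F_{v_{G'}}(4^j)\ge G'(4^j)\ge4G(4^j)>2\hat G(4^j).$$

Thus $v_{G'}\notin2B_G$. We have found a $2$-star whose size is $\Omega(\sqrt n/\log^2n)$ and at most $n$, and Theorem 4 applies. $\square$
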